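# The Privacy Cost of Contingency Table Summaries in Genome-Wide Association Studies: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard differentially private methods for genome-wide association studies (GWAS) first reduce the data to one contingency table per SNP. In linkage equilibrium these tables are sufficient, and every mechanism has a unique table-based version with the same output distribution. We determine how much privacy this version can lose. Group privacy bounds the loss by $\epsilon\min\{n,d\}$ for an $\epsilon$-differentially private mechanism on $n$ individuals and $d$ SNPs. For $\epsilon\le1$ we find the worst-case loss up to absolute constants, for all $n$, all $d$ and all pairs of neighboring tables. For genotype frequencies of order $p$, it has order $\epsilon\min\{n,d,\sqrt{d/p}\}$. For common variants and every fixed $\epsilon$ we also find the leading constant, an expectile of the normal distribution. This result needs only $n\gg\sqrt d$, so it covers studies with far more SNPs than individuals. The square-root gap already occurs in the release of the top $M$ SNPs.

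## 1. Introduction

A GWAS records the genotypes of cases and controls at many single-nucleotide polymorphisms (SNPs). After Homer et al. [1] showed that aggregate results can reveal who took part in a study, several groups designed release methods that satisfy differential privacy [2]. Uhler et al. [3] perturbed $\chi^2$-statistics. Johnson and Shmatikov [4] scored each SNP by its Hamming distance to significance. Yu et al. [5] obtained sensitivities for arbitrary numbers of cases and controls and compared three algorithms for releasing the $M$ most relevant SNPs. Later work refined the Hamming distance score [6, 7].

All of these methods see the data only through the $2\times3$ genotype tables. Classical theory supports this choice, because the tables are sufficient when the SNPs are in linkage equilibrium. Privacy, however, is measured by individuals, and the tables do not record which genotypes belong to the same individual. We ask how much of the privacy budget this reduction can cost, and how the cost depends on the number of SNPs and on their frequencies.

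Awan and Slavković [8] showed that private tests may be symmetrized over individuals, so there is no cost for one SNP. They also asked whether optimal private tests always depend only on a complete sufficient statistic. Bun et al. [9] separated private mean estimation for product distributions from the general case, which indicates that the cost can grow with the dimension. We know of no earlier upper bound that improves on group privacy.

The closest analogue of our upper bound is a lemma of Karwa and Vadhan [10, Lemma 6.1]. It bounds the privacy loss between i.i.d. samples of size $n$ from $P$ and from $Q$ by $6\epsilon n\,\mathrm{TV}(P,Q)$. We show that a bound of this form holds, and is tight, for samples conditioned on two neighboring collections of tables. The conditioning events have probability exponentially small in the number of SNPs, so a different argument is needed.

Section 2 gives the definitions. Section 3 contains the main results: the order of the loss for all tables, and its leading constant for common variants. Section 4 turns the upper bound into a release algorithm, and Section 5 considers the release of the top $M$ SNPs. The longer proofs are in the appendices.

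## 2. Main Definitions and Notation

A database $D$ has $n$ rows $x_1,\dots,x_n\in\{0,1,2\}^d$. Let $\rho(D,D')$ be the number of rows in which $D$ and $D'$ differ.

**Definition 1.** A mechanism $\mathcal K$ is $\epsilon$-differentially private if $\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)$ for all events $E$ whenever $\rho(D,D')=1$.

We think of the rows as the cases and treat the controls as known, as in [5, Section 3.1]. If the controls are also private, our bounds apply to the group containing the changed individual, after averaging over the shuffle (defined below) of the other group.

*2.1. Table-Based Mechanisms*

Let $T_j(u)$ be the number of rows with genotype $u$ at SNP $j$, and call $T=(T_1,\dots,T_d)$ the *table* of $D$. A mechanism is *table-based* if it depends on $D$ only through $T$.

Let $U_T$ be the uniform distribution on databases with table $T$. One samples from it by shuffling each column independently. Each row then has the distribution $P_T=\bigotimes_j(T_j/n)$.

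**Definition 2.** The *table-based version* $\mathcal K^*$ of $\mathcal K$ draws a database from $U_T$ and applies $\mathcal K$ to it.

In linkage equilibrium the rows are i.i.d. from an unknown product distribution. By sufficiency, $\mathcal K^*$ and $\mathcal K$ then have the same output distribution. By completeness of the multinomial family, no other table-based mechanism has this property for all product distributions.

Two distinct tables $T,T'$ are *neighbors* if they come from databases that differ in one row. Equivalently, there is a nonempty set $J$ of SNPs such that $T'$ is obtained from $T$ by one *move* $g_j\to h_j$ at each $j\in J$. The move lowers the count of genotype $g_j$ by one and raises that of $h_j$ by one.

**Definition 3.** The *loss* $L_\epsilon(T,T')$ is the supremum of
$$\left|\log\frac{\Pr(\mathcal K^*(T')\in E)}{\Pr(\mathcal K^*(T)\in E)}\right|$$
over $\epsilon$-differentially private $\mathcal K$ and events $E$ of positive probability.

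Call a positive function $f$ on databases *admissible* if $|\log f(D)-\log f(D')|\le\epsilon\rho(D,D')$, and write $\bar f(T)=\mathbb E_{U_T}f$. The functions $\Pr(\mathcal K(\cdot)\in E)$ are admissible. Conversely, an admissible function scaled to be at most $1/2$ is the acceptance probability of an $\epsilon$-differentially private test. Hence
$$L_\epsilon(T,T')=\sup_{f\text{ admissible}}|\log\bar f(T')-\log\bar f(T)|.$$

**Definition 4.** For neighbors $T,T'$ and $j\in J$, let $a_j=T_j(g_j)$ and $b_j=T'_j(h_j)$. Set
$$w_j=\frac n{a_j}+\frac n{b_j},\qquad \sigma^2=\sum_{j\in J}w_j,\qquad \Psi=\min_{H\subseteq J}\Big\{|H|+2\Big(\sum_{j\in J\setminus H}w_j\Big)^{1/2}\Big\}.$$

Thus $\Psi$ charges one unit for each of the rarest variants and combines the others in quadrature. It is symmetric in $T$ and $T'$, and $1\le\Psi\le\min\{|J|,2\sigma\}$.

## 3. Privacy Loss Results

We first record the elementary bound.

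**Proposition 3.1.** *For all neighbors, $\epsilon\le L_\epsilon(T,T')\le\epsilon\min\{n,|J|\}$.*

*Proof.* For the lower bound, take $f=\exp(\epsilon T_j(h_j))$ for one $j\in J$. For the upper bound, change a uniformly chosen $g_j$ to $h_j$ in each column $j\in J$. This takes $U_T$ to $U_{T'}$ and alters at most $\min\{n,|J|\}$ rows. □

*3.1. Results for Arbitrary Genotype Frequencies*

The coupling just used scatters the moves over many individuals. They can be concentrated on far fewer, while both databases remain exactly uniform.

**Theorem 3.2.** *For all neighbors $T,T'$, there is a coupling of $D\sim U_T$ and $D'\sim U_{T'}$ such that*
$$\mathbb E[\rho(D,D')\mid D]\le43\,\Psi\quad\text{for every }D\text{ with table }T.$$

*Proof.* See Appendix A. □

It matters that the bound holds for every $D$, because a mechanism may give a particular output mostly on atypical databases.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $n$, all $d$, all neighbors $T,T'$ and all $0<\epsilon\le1$,*
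$$c\,\epsilon\min\{n,\Psi\}\le L_\epsilon(T,T')\le43\,\epsilon\min\{n,\Psi\}.$$
*The upper bound holds for every $\epsilon>0$. Moreover, $\min\{n,\Psi\}$ is within absolute constant factors of $n\,\mathrm{TV}(P_T,P_{T'})$.*

*Proof.* By Theorem 3.2 and Jensen's inequality conditional on $D$,
$$\bar f(T')\ge\mathbb E\big[f(D)e^{-\epsilon\rho(D,D')}\big]\ge e^{-43\epsilon\Psi}\bar f(T).$$
Symmetry and Proposition 3.1 give the upper bound. Each pair of corresponding rows is a coupling of $P_T$ and $P_{T'}$, so $n\,\mathrm{TV}(P_T,P_{T'})\le\mathbb E\rho(D,D')\le43\min\{n,\Psi\}$. The two lower bounds are proved in Appendix B. □

Suppose that all $d$ SNPs change and that the genotypes involved have frequencies of order $p$. Then the loss has order
$$\epsilon\min\{n,\ d,\ \sqrt{d/p}\}.$$
Group privacy is therefore tight for singleton variants, whereas common variants obey a square-root law.

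The proofs work for any finite alphabet, with the same constants, so a column may also represent a block of linked SNPs. The upper bound extends to $(\epsilon,\delta)$-differential privacy, because $\Pr(\mathcal K(\cdot)\in E)+\delta/(e^\epsilon-1)$ is then admissible. Between $T$ and $T'$, the mechanism $\mathcal K^*$ has the parameters $\big(t\epsilon,\ \delta\frac{e^{t\epsilon}-1}{e^\epsilon-1}\big)$ with $t=43\Psi$.

*3.2. The Leading Constant for Common Variants*

Write $y_\pm=\max\{\pm y,0\}$, and let $\zeta$ be standard normal. Define $\kappa=\kappa(\epsilon)$ as the unique solution of
$$e^\epsilon\,\mathbb E(\zeta-\kappa)_+=\mathbb E(\zeta-\kappa)_-.\tag{1}$$
This is the expectile [11] of $\zeta$ at level $e^\epsilon/(1+e^\epsilon)$. By the dual description of expectiles [12], it is the largest mean that $\zeta$ can have after reweighting by a function with values in $[1,e^\epsilon]$.

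**Theorem 3.4.** *Fix $\epsilon>0$ and $p>0$. Consider any sequence of neighbors with $T_j(u)\ge pn$ for all $j\in J$ and all $u$. If $|J|\to\infty$ and $n/\sqrt{|J|}\to\infty$, then*
$$L_\epsilon(T,T')=(\kappa(\epsilon)+o(1))\,\sigma.$$

*Proof.* See Appendix C. □

The formula cannot hold for $n=o(\sqrt{|J|})$, since $L_\epsilon\le\epsilon n$. We have $\kappa(1)\approx0.397$. Also, $\kappa(\epsilon)\sim\epsilon/\sqrt{2\pi}$ as $\epsilon\to0$, and $\kappa(\epsilon)\sim\sqrt{2\epsilon}$ as $\epsilon\to\infty$.

To illustrate the scale, take the 1748 cases and 3882 SNPs used in the experiments of [5]. Suppose that the genotype frequencies were $(1/4,1/2,1/4)$ and that every move were $0\to2$. At $\epsilon=1$ the leading term is about 70, compared with the bound 1748 from Proposition 3.1.

## 4. Table-Based Release of an Arbitrary Private Analysis

Differential privacy must also hold for tables with small counts. In the spirit of the projections in [3, 5], we remove these tables before shuffling. Let $[y]_l^r$ denote the point of $[l,r]$ nearest to $y$.

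**Algorithm 1** Table-based simulation of a mechanism.

> **Input:** A table $T$, an $\epsilon$-differentially private mechanism $\mathcal K$, and an integer $1\le k\le n/3$.
>
> **Output:** An output of $\mathcal K$.
>
> 1. Replace the counts $(t_0,t_1,t_2)$ of each SNP by $t_0'=[t_0]_k^{n-2k}$, $t_1'=[t_1]_k^{n-k-t_0'}$ and $t_2'=n-t_0'-t_1'$.
> 2. Form columns with these counts, in independent uniformly random orders.
> 3. Apply $\mathcal K$ to the resulting database.

**Theorem 4.1.** *Algorithm 1 is $122\,\epsilon\sqrt{dn/k}$-differentially private. In linkage equilibrium with all genotype probabilities at least $2k/n$, its output distribution is within total variation distance $3de^{-k/4}$ of that of $\mathcal K$.*

*Proof.* If a move increases $t_0$, then $t_0'$ increases by 0 or 1 and $t_1'$ decreases by 0 or 1. The case of a decrease is symmetric. If a move fixes $t_0$, then $t_1'$ changes by at most one. Step 1 therefore maps neighbors to equal or neighboring tables with all counts at least $k$. For these, $43\Psi\le86\sqrt{2dn/k}$, and Theorem 3.3 gives the privacy claim.

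Step 1 has no effect unless some count is below $k$. By the Chernoff bound, this has probability at most $3de^{-k/4}$. □

For common variants in linkage equilibrium and $n\gg\log d$, individual-level data can thus save at most a factor $O(\sqrt d)$ in the privacy budget, whatever the task.

## 5. Application to the Release of the Top $M$ SNPs

A factor of order $\sqrt d$ can be necessary even if only the utility of a mechanism has to be preserved. The following example uses known tools and is analogous to the separation in [9].

Let the SNPs be independent, and put $\alpha=1/(8\sqrt M)$. Among cases, the SNPs in an unknown set $\mathcal S_0$ of size $M$ have genotype distribution $(1/4-\alpha,1/2,1/4+\alpha)$. All others have the control distribution $(1/4,1/2,1/4)$. Adapting [5], we give a released set $\mathcal S$ of size $M$ the utility $u=|\mathcal S\cap\mathcal S_0|/M$.

**Proposition 5.1.** *There are absolute constants $c,C>0$ such that the following hold for $M\ge C$, $d\ge100M$ and $\epsilon\le1$.*

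*(i) If $n\ge CM\log(d/M)/\epsilon$, then some $\epsilon$-differentially private mechanism has $\Pr(u\ge0.9)\ge0.9$ for every $\mathcal S_0$.*

*(ii) If a table-based $\epsilon$-differentially private mechanism has $\Pr(u\ge1/2)\ge1/2$ for every $\mathcal S_0$, then $n\ge cM^{3/2}\log(d/M)/\epsilon$.*

*Proof.* (i) We use [9, Theorem 1.1]. Given $m$ candidate distributions that include the true one, it privately finds one within total variation distance $4\gamma$, with probability $0.9$, from $O(\gamma^{-2}\log m+(\gamma\epsilon)^{-1}\log m)$ samples. Here $\log m\le M\log(ed/M)$.

If $|\mathcal S\setminus\mathcal S_0|\ge M/10$, the two row distributions have Hellinger affinity at most $(1-c\alpha^2)^{M/5}$. Their total variation distance is therefore at least a positive constant, and a small constant $\gamma$ suffices.

(ii) We use a packing argument [13]. Couple the data with data having no associated SNP, so that each entry in the columns of $\mathcal S_0$ differs independently with probability $\alpha$. By the Chernoff bound, with probability at least $3/4$ no column has more than $r=2n\alpha+\log(4M)$ differences. The two tables are then joined by a chain of at most $r$ neighbor steps.

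Hence $\Pr(u\ge1/2)\ge e^{-\epsilon r}/4$ when no SNP is associated. The average of this probability over $\mathcal S_0$ is at most $2^M(M/d)^{M/2}$. It follows that $2\epsilon n\alpha\ge\frac M2\log\frac d{4M}-\log(16M)$. □

Part (ii) covers the private algorithms of [3–7] and any other choice of table-based score. For $d=100M$, the gap has the order $\sqrt d$ allowed by Theorem 4.1.

## 6. Conclusions

We have determined the worst-case privacy cost of reducing GWAS data to contingency tables. For $\epsilon\le1$, one changed individual costs as much as a group of about $n\,\mathrm{TV}(P_T,P_{T'})$ individuals, for any spectrum of genotype frequencies. For common variants the loss is asymptotically $\kappa(\epsilon)\sigma$ once the sample is large compared with the square root of the number of SNPs.

The privacy bounds make no assumption about the population. The claim that shuffling preserves the output distribution does require independent SNPs or independent blocks. We have not found the leading constant for rare variants, and the mechanism in Proposition 5.1(i) takes time exponential in $M$.

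# Appendices

### Appendix A. Proof of Theorem 3.2

We couple the rows one at a time, in the manner of Marton [14]. Put
$$\tilde w_j=\frac{n+1}{T_j(g_j)+1}+\frac{n+1}{T_j(h_j)+1}\le(1+1/n)w_j,$$
and define $\tilde\Psi$ from these weights as in Definition 4. We prove the bound $42\tilde\Psi$ by induction on $n$. This suffices, because $42\sqrt{1+1/n}\le43$ for $n>43$ and the theorem is trivial for $n\le43$.

If $J$ is empty, use the identity coupling. If $n\le42\tilde\Psi$, use any coupling. We may therefore assume that $n>42\tilde\Psi\ge42$.

Let $H$ attain the minimum in $\tilde\Psi$. Put $J_0=J\setminus H$ and $\lambda^2=\sum_{j\in J_0}\tilde w_j$. (If $J_0$ is empty, omit all terms involving $J_0$ or $\lambda$.) We use the inequality $2\sqrt y\le\lambda+y/\lambda$. It shows that $\tilde w_j\le\lambda$ on $J_0$, since otherwise transferring $j$ to $H$ would lower the objective.

**Step 1: reduction to one row.** We will construct a random map $x\mapsto x'$ that takes $P_T$ to $P_{T'}$ and only changes $g_j$ to $h_j$ on a random set $F\subseteq J$. It will satisfy
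$$\Pr(F\cap J_0\ne\emptyset)\le40.2\ \mathbb E\sum_{j\in F\cap J_0}\tilde w_j/\lambda\tag{A.1}$$
whenever each coordinate $x_j$ has distribution $T_j/n$, *with arbitrary dependence between the coordinates*.

Given $D$, choose a row $x$ uniformly and replace it by $x'$. The residual tables $T-x$ and $T'-x'$ differ by the moves $g_j\to h_j$ for $j\in J\setminus F$. Apply the inductive coupling for these tables to the remaining rows. If $D\sim U_T$, then $x\sim P_T$, and given $(x,x')$ the remaining rows have distribution $U_{T-x}$. Hence $D'\sim U_{T'}$.

Now fix $D$. The chosen row still has the marginals $T_j/n$, so (A.1) applies. Let $\tilde w_j'$ be the weights computed from $T-x$, and let $\tilde\Psi'$ be the value of $\tilde\Psi$ for the residual tables. A count $t\ge1$ drops by one with probability $t/n$, and
$$\frac tn\cdot\frac nt+\Big(1-\frac tn\Big)\frac n{t+1}=\frac{n+1}{t+1}.$$
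For $t=0$ the corresponding term drops from $n+1$ to $n$. Thus $\mathbb E\tilde w_j'\le\tilde w_j$. Also, $\tilde w'_j\ge\frac n{n+1}\tilde w_j$ always. Since
$$\tilde\Psi'\le|H\setminus F|+\lambda+\sum_{j\in J_0\setminus F}\tilde w_j'/\lambda,$$
we obtain
$$\mathbb E\tilde\Psi'\le\tilde\Psi-\mathbb E|F\cap H|-\frac n{n+1}\,\mathbb E\sum_{j\in F\cap J_0}\frac{\tilde w_j}\lambda.$$
As $42n/(n+1)\ge40.2$, (A.1) gives $\Pr(x'\ne x)+42\,\mathbb E\tilde\Psi'\le42\tilde\Psi$. This completes the induction.

**Step 2: the one-row map.** For $j\in H$ with $x_j=g_j$, change $x_j$ to $h_j$ independently with probability $1/T_j(g_j)$.

For $j\in J_0$, put $\theta_j=\tilde w_j/(n+1)$ and $\tau=\lambda/(n+1)$. Then
$$\theta_j\le\tau<1/84,\qquad\sum_{j\in J_0}\theta_j=(n+1)\tau^2.$$
Given $x$, independently declare $j$ *active* with probability
$$\frac{1+\theta_j}{2\theta_jT_j(g_j)}\ \text{ if }x_j=g_j,\qquad\frac{1-\theta_j}{2\theta_jT_j(h_j)}\ \text{ if }x_j=h_j,$$
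and with probability zero otherwise. These numbers are at most one, because $84<1/\theta_j\le1+\min\{T_j(g_j),T_j(h_j)\}$. Give an active coordinate the sign $\xi_j=-1$ if $x_j=g_j$, and $\xi_j=+1$ if $x_j=h_j$. Then
$$\Pr(j\text{ active},\ \xi_j=\pm1)=\frac{1\mp\theta_j}{2n\theta_j}.\tag{A.2}$$

For a set $G$ of coordinates, let $V(G)=\sum_{j\in G}\theta_j^2$. Without looking at the signs, divide the active set greedily into *bundles* with $V\le2\tau^2$, all but at most one of which have $V\ge\tau^2$. Split each bundle into two *parts* by independent fair coins.

For a part $G$, let $\mu^\pm$ be the product distribution of signs with means $\pm\theta_j$. Then $\mu^+/\mu^-=e^{\ell_G}$, where
$$\ell_G=\sum_{j\in G}\omega_j\xi_j,\qquad\omega_j=\log\frac{1+\theta_j}{1-\theta_j}\in[2\theta_j,\,2.01\theta_j].$$
Every increasing set has at least as much mass under $\mu^+$ as under $\mu^-$. It therefore has at least as much under $(\mu^+-\mu^-)_+$ as under $(\mu^--\mu^+)_+$. By Strassen's theorem [15], the latter measure can be transported to the former by coordinatewise increases.

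Leaving the common mass in place, we obtain a random map from $\mu^-$ to $\mu^+$. With $u_G=(\ell_G)_-$, it has these properties:

- It changes the signs with probability $1-e^{-u_G}$.
- When it does, it only turns signs from $-1$ to $+1$, and it makes $\ell_G$ positive. The changed coordinates therefore satisfy $\sum\theta_j\ge u_G/4.02$.

Apply these maps independently to the parts, and leave the inactive coordinates alone.

If $x\sim P_T$, then given the active set, the parts and the inactive coordinates, the signs are independent with means $-\theta_j$. Afterwards they are independent with means $+\theta_j$. By (A.2), the output is again a product distribution, with mass $1/n$ transferred from $g_j$ to $h_j$ in each coordinate $j\in J$. Hence $x'\sim P_{T'}$.

**Step 3: proof of (A.1).** Now assume only that $x$ has the correct marginals, so that (A.2) still holds. Then
$$\mathbb EV(\text{active set})=\frac1n\sum_{j\in J_0}\theta_j=(1+1/n)\tau^2.$$
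The expected number of parts is therefore at most $2(2+1/n)\le4.05$.

Let $G_1,G_2$ be the parts of a bundle $B$. Given the signs, $\ell_{G_1}-\ell_{G_2}$ is a Rademacher sum with coefficients $\omega_j$. The fourth-moment form of Khintchine's inequality bounds its conditional mean absolute value below by
$$\sqrt{4V(B)/3}\ \ge\ \frac{2V(B)}{\sqrt6\,\tau}.$$
By (A.2) we also have $\mathbb E\sum_G\ell_G\le0$. Hence
$$\mathbb E\sum_Gu_G\ge\frac12\,\mathbb E\sum_G|\ell_G|\ge\frac\tau{\sqrt6}>0.405\,\tau.$$
With $\beta=\tau/10$, it follows that $\mathbb E\sum_G(u_G-\beta)\ge0$.

The function $q(u)=1-e^{-u}$ is increasing, so $q(u)(u-\beta)\ge q(\beta)(u-\beta)$ for all $u\ge0$. Thus $\mathbb E\sum_Gq(u_G)(u_G-\beta)\ge0$, and
$$\Pr(F\cap J_0\ne\emptyset)\le\mathbb E\sum_Gq(u_G)\le\frac1\beta\,\mathbb E\sum_Gq(u_G)u_G\le\frac{40.2}\tau\,\mathbb E\sum_{j\in F\cap J_0}\theta_j.$$
This is (A.1). □

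### Appendix B. Proof of the Lower Bounds in Theorem 3.3

Carlen et al. [16, Theorem 1.1] proved that, for a uniform permutation $\pi$ of $\{1,\dots,n\}$ and nonnegative functions $\phi_i$,
$$\mathbb E\prod_i\phi_i(\pi(i))\le\prod_i\Big(\frac1n\sum_k\phi_i(k)^2\Big)^{1/2}.$$
Applying this to one column after another gives, for every nonnegative function $\phi$ of a row,
$$\mathbb E_{U_T}\prod_i\phi(x_i)\le(\mathbb E_{P_T}\phi^2)^{n/2}.\tag{B.1}$$

The quantity $\Psi$ is monotone and subadditive in $J$. After exchanging $T$ and $T'$ if necessary, its value on $J_1=\{j\in J:b_j\le a_j\}$ is at least $\Psi/2$.

Choose $\lambda>0$ so that the numbers $z_j=\min\{1,w_j/\lambda\}$ satisfy $\sum_{j\in J_1}z_j=\lambda$. Taking $H=\{j\in J_1:w_j>\lambda\}$ shows that $\Psi/2\le2\lambda$. Assume first that $\lambda\ge400$.

For a row $x$, let $Y(x)=\sum_{j\in J_1}z_j\mathbf 1\{x_j=h_j\}$. Under $P_T$, the $j$th indicator has mean $(b_j-1)/n\le\min\{1/2,\,2/w_j\}$. Hence $Y$ has mean $\mu\le\lambda/2$ and variance at most $\sum_jz_j(w_j/\lambda)(2/w_j)=2$.

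Call a row *bad* if $|Y-\mu|>100$, and *good* otherwise. Define
$$\varphi(x)=\Big[\frac{Y(x)-\mu+100}{201}\Big]_0^1,\qquad f(D)=\exp\Big(\epsilon\sum_i\varphi(x_i)\Big).$$
The function $f$ is admissible. The distribution $\nu\propto fU_T$ has density at most $e^n$ with respect to $U_T$. If $N_b$ is the number of bad rows, then Jensen's inequality, (B.1) and Chebyshev's inequality give
$$4\,\mathbb E_\nu N_b\le\log\mathbb E_\nu e^{4N_b}\le n+\frac n2\log\Big(1+\frac{2e^8}{10^4}\Big)\le2n.$$
So the expected number of good rows under $\nu$ is at least $n/2$.

Consider the matrix of indicators $\mathbf 1\{x_{ij}=h_j\}$, $j\in J_1$. Its distribution under $U_{T'}$ is obtained from that under $U_T$ by turning one uniformly chosen zero in each column into a one, independently across columns. This decreases no $\varphi(x_i)$.

In a good row, the zeros have total weight $\lambda-Y\ge\lambda/4$, and each is chosen independently with probability at least $1/n$. Using $\min\{1,\sum z_j\}\ge1-\prod(1-z_j)$ for the chosen zeros, we see that the expected increase of $\varphi$ in that row is at least $(1-e^{-\lambda/(4n)})/201$. Jensen's inequality under $\nu$ now gives
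$$\log\frac{\bar f(T')}{\bar f(T)}\ge\frac{\epsilon n}{402}\big(1-e^{-\lambda/(4n)}\big)\ge c\,\epsilon\min\{n,\Psi\}.$$
The same computation with $U_T$ in place of $\nu$ gives
$$n\,\mathrm{TV}(P_T,P_{T'})\ge n(\mathbb E_{P_{T'}}\varphi-\mathbb E_{P_T}\varphi)\ge c\min\{n,\Psi\}.$$

If $\lambda<400$, then $\Psi<1600$. Both claims then follow from $L_\epsilon\ge\epsilon$ and $n\,\mathrm{TV}(P_T,P_{T'})\ge1$. □

### Appendix C. Proof of Theorem 3.4

The idea is to make the mechanism ignore a small block of rows. The block absorbs the constraints imposed by the table, so that any other row can be resampled on its own.

Averaging an admissible function over the columns outside $J$ preserves admissibility, so we assume $|J|=d$. Put $p_j=T_j/n$ and
$$s_j(u)=\frac{\mathbf 1\{u=h_j\}}{p_j(h_j)}-\frac{\mathbf 1\{u=g_j\}}{p_j(g_j)}.$$
We redefine $\sigma^2=\sum_j\big(1/p_j(g_j)+1/p_j(h_j)\big)$, which changes it by a factor $1+O(1/n)$. Then $\sigma\asymp\sqrt d$, and the row scores $Z_i=\sigma^{-1}\sum_js_j(x_{ij})$ have mean zero and variance one under $U_T$.

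Let $m=\lfloor d^{2/5}\rfloor$, so that $m=o(\sigma)$ and $\sigma=o(n)$. Overwriting the first $m$ rows by constants changes $\log f$ by at most $\epsilon m$. Symmetrizing over the other rows does not change $\bar f$. Both operations preserve admissibility. We therefore assume that $f$ is a symmetric function of rows $m+1,\dots,n$.

**Step 1: interpolation.** Let $I$ contain each SNP independently with probability $t$. Let $T^I$ agree with $T'$ on $I$ and with $T$ elsewhere, and draw $D\sim U_{T^I}$. Denote the joint distribution by $U_t$, and put
$$G(t)=\mathbb E_{U_t}f,\qquad\nu_t=fU_t/G(t).$$
Then $G(0)=\bar f(T)$ and $G(1)=\bar f(T')$.

Fix $\eta\in(0,1/2)$. By the upper bound in Theorem 3.3,
$$|\log\bar f(T^I)-\log\bar f(T)|\le C\sqrt{|I|}\le C\big(\sqrt{\eta d}+|I|/\sqrt{\eta d}\big).$$
The analogous bound holds for $T'$ and the complement of $I$. The binomial moment generating function and Jensen's inequality give, for large $d$,
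$$\Big|\log\frac{G(\eta)}{G(0)}\Big|+\Big|\log\frac{G(1)}{G(1-\eta)}\Big|\le C_0\sqrt\eta\,\sigma,\tag{C.1}$$
where $C_0$ depends only on $p$ and $\epsilon$. From now on $t\in[\eta,1-\eta]$. Constants may depend on $p$, $\epsilon$ and $\eta$, and all estimates are uniform in $t$ and $f$.

**Step 2: the ignored block.** Let $B$ be the table of the first $m$ rows, and put
$$\Delta_j=\|B_j/m-p_j\|_\infty,\qquad X_j=1+m\Delta_j^2,\qquad X=\sum_jX_j,\qquad a=\sqrt{\frac{m\log m}d}.$$
Under $U_t$ the columns are independent. By Hoeffding's inequality for sampling without replacement [17], the $X_j$ have uniformly exponential tails.

Suppose that $A=\sum_jA_j$, where $A_j$ is a function of $(\mathbf 1\{j\in I\},B_j)$ with $|A_j|\le CX_j$. We claim that
$$|\mathbb E_{\nu_t}A-\mathbb E_{U_t}A|\le C\sqrt a\,d.\tag{C.2}$$

The density of $(I,B)$ under $\nu_t$, relative to $U_t$, is proportional to $\bar f(T^I-B)$. Here $f$ is viewed as a function of $n-m$ rows. Fix a table $B^0$ of $m$ rows with $\|B^0_j-mp_j\|_\infty\le1$. In column $j$, the tables $T^I-B$ and $T-B^0$ are $r_j$ moves apart, where $r_j\le m+1$ and $r_j^2\le CmX_j$.

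Join these two tables in rounds. In round $k$, make one move along a shortest path in each of the $d_k$ columns with $r_j\ge k$. All counts along the way are at least $pn/2$. Theorem 3.3 and the Cauchy–Schwarz inequality give
$$\Big|\log\frac{\bar f(T^I-B)}{\bar f(T-B^0)}\Big|\le C\sum_{k=1}^{m+1}\sqrt{d_k}\le C\Big(\log m\sum_kkd_k\Big)^{1/2}\le C\sqrt{Xm\log m}\le CaX.$$
We used $\sum_kkd_k\le\sum_jr_j^2$ and $X\ge d$. Since $\mathbb E_{U_t}X\le Cd$, Jensen's inequality bounds the normalizing constant, and the density is at most $e^{CaX}$.

Jensen's inequality, Cauchy–Schwarz and the exponential tails now give, for small $s>0$,
$$\pm s(\mathbb E_{\nu_t}A-\mathbb E_{U_t}A)\le\tfrac12\log\mathbb E_{U_t}e^{2CaX}+\tfrac12\log\mathbb E_{U_t}e^{\pm2s(A-\mathbb E_{U_t}A)}\le C(a+s^2)d.$$
Taking $s=\sqrt a$ proves (C.2). In particular, $\mathbb E_{\nu_t}X\le Cd$.

**Step 3: the derivative of $\log G$.** Let $u_j$ and $u_j'$ be the probabilities of the last $n-m$ entries of column $j$ under $U_T$ and $U_{T'}$. Then $(\log G)'(t)=\mathbb E_{\nu_t}\sum_j\ell_j$, where
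$$\ell_j=\frac{u_j'-u_j}{(1-t)u_j+tu_j'},\qquad|\ell_j|\le1/\eta,\qquad\mathbb E_{U_t}\ell_j=0.$$
Let $Y_j$ be $T_j$ minus the counts of these entries. It differs from $B_j$ by at most one move. If $\Delta_j\le p/2$, a comparison of multinomial coefficients gives
$$\frac{u_j'}{u_j}=\frac{Y_j(g_j)}{Y_j(h_j)+1}\cdot\frac{T_j(h_j)+1}{T_j(g_j)}=1-\frac1m\sum_{i\le m}s_j(x_{ij})+O(\Delta_j^2+1/m).$$
Consequently
$$\ell_j=-\frac1m\sum_{i\le m}s_j(x_{ij})+Q_j,\qquad|Q_j|\le CX_j/m.$$
This remains true when $\Delta_j>p/2$, because all terms are bounded.

Since $\mathbb E_{U_t}s_j(x_{ij})=O(1/n)$, we have $\mathbb E_{U_t}\sum_jQ_j=O(d/n)=o(\sigma)$. Apply (C.2) with $A_j=mQ_j$, and note that $\sqrt a\,d/m=O(d^{9/20}\log d)=o(\sigma)$. We obtain
$$(\log G)'(t)=-\sigma\,\mathbb E_{\nu_t}W+o(\sigma),\qquad W=\frac1m\sum_{i\le m}Z_i.\tag{C.3}$$

**Step 4: resampling one row.** Expectations are now taken under $\nu_t$. We always have $0\le\sum_{i\le n}Z_i\le\sigma$, and the last $n-m$ rows are exchangeable given $(I,B)$. Therefore
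$$\mathbb E[Z_{m+1}\mid I,B]=O(\sigma/n)-\frac m{n-m}W.\tag{C.4}$$

Let $\mathcal F$ be generated by $I$ and rows $m+2,\dots,n$. It determines the table of the first $m+1$ rows. Let $\pi$ be the product of the column frequencies in that table. Given $\mathcal F$, row $m+1$ has distribution $\pi$ under $U_t$. Under $\nu_t$, it has distribution $\pi$ reweighted by a function with values in $[1,e^\epsilon]$. Put
$$W^+=\frac1{m+1}\sum_{i\le m+1}Z_i,\qquad\xi=Z_{m+1}-W^+=\frac m{m+1}(Z_{m+1}-W).$$
The variable $W^+$ is $\mathcal F$-measurable. Under $\pi$, the variable $\xi$ is a sum of independent centered terms bounded by $C/\sigma$. Its variance $V$ satisfies $V\le C$ and
$$|V-1|\le\frac Cd\sum_j(\Delta_j+1/m)\le\frac{CX}{d\sqrt m}.$$
The $L^1$ Berry–Esseen theorem [18, Chapter 4] bounds the Wasserstein-1 distance of such a sum from $N(0,V)$ by $C/V$ times the sum of the third absolute moments. This is at most $C/\sigma$. (For $V=0$ the distance is zero.) Hence the Wasserstein-1 distance $\omega$ between the law of $\xi$ under $\pi$ and $N(0,1)$ satisfies
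$$\omega\le C/\sigma+|V-1|,\qquad\mathbb E\omega=o(1).$$

**Step 5: the upper bound.** For any weight $v$ with values in $[1,e^\epsilon]$, equation (1) gives
$$\mathbb E_\pi[v(\xi-\kappa)]\le e^\epsilon\,\mathbb E_\pi(\xi-\kappa)_+-\mathbb E_\pi(\xi-\kappa)_-\le e^\epsilon\omega.$$
The same holds for $-\xi$. Hence $|\mathbb E\xi|\le\kappa+o(1)$. By (C.4),
$$\mathbb E\xi=\frac m{m+1}\Big(o(1)-\frac n{n-m}\,\mathbb EW\Big),$$
so $|\mathbb EW|\le\kappa+o(1)$. Integrating (C.3) and adding (C.1) gives $\limsup L_\epsilon/\sigma\le\kappa+C_0\sqrt\eta$.

**Step 6: the lower bound.** Take
$$f(D)=\exp\Big(\epsilon\sum_{i>m}\mathbf 1\{Z_i>0\}\Big).$$
Let $\psi(w)=e^\epsilon\,\mathbb E(w+\zeta)_+-\mathbb E(w+\zeta)_-$. Then $\psi(-\kappa)=0$ and $\psi'\ge1$. The conditional mean $\mathbb E[Z_{m+1}\mid\mathcal F]$ is a ratio whose numerator is within $e^\epsilon\omega$ of $\psi(W^+)$ and whose denominator lies in $[1,e^\epsilon]$. With $y=W^++\kappa$, it follows that
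$$\mathbb E[Z_{m+1}\tanh y]\ge e^{-\epsilon}\,\mathbb E[y\tanh y]-o(1).\tag{C.5}$$

We have $W^+-W=\xi/m$, $|Z_{m+1}|\le|W^+|+|\xi|$ and $\mathbb E[\xi^2\mid\mathcal F]\le C$. Replacing $\tanh y$ by $\tanh(W+\kappa)$ therefore changes the left side of (C.5) by at most $C(1+\mathbb E|y|)/m$. Since $W$ is a function of $B$, (C.4) bounds the resulting expectation by $o(1)(1+\mathbb E|y|)$. Thus
$$\mathbb E[y\tanh y]\le o(1)(1+\mathbb E|y|).$$
For every $\gamma>0$ we have $|y|\le\gamma+y\tanh y/\tanh\gamma$. Hence $\mathbb E|y|\to0$, and $\mathbb EW\to-\kappa$.

Now (C.3) and (C.1) give $\liminf L_\epsilon/\sigma\ge(1-2\eta)\kappa-C_0\sqrt\eta$. Letting $\eta\to0$ in both bounds completes the proof. □
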